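# A short proof of the expected error bound for first-order approximate matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kar, Hariprasad, Sai Gowri and Venkatapathi bounded the expected relative error of multiplying two $n\times n$ matrices through truncated decompositions. We give an elementary proof of their bound in the two random models they use. In both models the residues have prescribed singular values and Haar singular vectors. The factors are either of the same kind or have independent entries uniform on an interval $(0,a)$. A single comparison with a chi-square variable, obtained from Jensen's inequality, replaces both concentration of measure on the orthogonal group and a separate variance analysis. It also gives a bound with no additive remainder: in the first model when one factor has stable rank above 2, and in the second when $n\ge3$.

**Key words.** approximate matrix multiplication, truncated decompositions, Haar measure, stable rank, Laplace transform.

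**AMS subject classifications.** 65F55, 65F35, 60B20, 60E15.

## 1. Introduction

The product of two dense matrices can be computed in fewer than $n^3$ operations, either exactly by recursive algorithms [11] or approximately by sampling outer products [2]. Kar, Hariprasad, Sai Gowri and Venkatapathi [5] proposed another approximation. They split each factor into a few easily multiplied components and a residue, and omit only the product of the two residues. Their main error estimate [5, Theorem 3.6] bounds the expected relative error in terms of the product of the two relative truncation errors, under two random models recalled in Section 2.2.

The difficulty is in the denominator of the relative error: one must show that $\|AB\|_F$ is seldom small. The proof in [5], the only earlier one known to us, does this in two unrelated ways. For Haar singular vectors, it estimates a Lipschitz constant, invokes concentration on $\mathbb{SO}(n)$ [7, Theorem 5.17], and transfers the result to $\mathbb O(n)$. For uniform entries, it bounds the variance of $\|AB\|_F^2$ through fourth moments and covariances.

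We use one observation for both models. The norm, or its square, is at least an average of sums of independent nonnegative variables. To see this, one selects a random column of the Haar matrix in the first model, and a random cycle of the product in the second. Jensen's inequality then reduces the problem to a scalar Laplace transform. No concentration theorem is needed.

The devices involved are classical. Applying Jensen's inequality to an average of independent sums is Hoeffding's argument for $U$-statistics [4, Section 5]. Restoring a Gaussian length to a random direction underlies Tropp's comparison principle [12] and the analysis of spherical trace estimators [8]. The Gaussian lower tail estimate is of the kind in [6, Lemma 1]; see also [3] on norm estimation. For the Laplace transform order see [10], and for its link with negative moments see [1]. The final splitting of the expectation and the two mean values of $\|AB\|_F^2$ are from [5]. Our contribution is the reduction of both models to the same comparison. Every estimate used is proved below.

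Sections 1.1 and 1.2 fix the notation and the decompositions. Section 2 describes the approximation and the models, Section 3 contains the proof, and Section 4 evaluates the bounds on examples.

### 1.1. Notation

Matrices are $n\times n$ with $n\ge2$, and $V^{(j)}$ is column $j$ of $V$. The Frobenius and spectral norms are $\|V\|_F$ and $\|V\|_2$. The stable rank of a nonzero matrix is $\tilde r(V)=\|V\|_F^2/\|V\|_2^2$. We write $\mathbf 1_G$ for the indicator of an event $G$, and $G^c$ for its complement.

### 1.2. Decompositions used

**Singular values.** We write $A=Q_1D_1Q_2$ and $B=Q_3D_2Q_4$, where the $Q_i$ are orthogonal (or unitary) and $D_1,D_2$ are nonnegative diagonal matrices. With $Q=Q_2Q_3$,

$$\|AB\|_F^2=\|D_1QD_2\|_F^2=\sum_{i,j}D_1(i,i)^2\,D_2(j,j)^2\,|Q_{ij}|^2. \tag{1.1}$$

**Cycles.** Cycle $s$ of a matrix $V$ consists of the entries $V_{i,i+s}$, with indices taken modulo $n$. The $n$ cycles partition the entries.

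## 2. Methods

### 2.1. The first-order approximation

Given splittings $A=\tilde A+\Delta A$ and $B=\tilde B+\Delta B$, the method of [5] returns $M=\tilde AB+\Delta A\,\tilde B$. Since $AB-M=\Delta A\,\Delta B$, its relative error is

$$\mathcal E=\frac{X}{\sqrt Z},\qquad X=\|\Delta A\,\Delta B\|_F,\qquad Z=\|AB\|_F^2 .$$

### 2.2. The two random models

Call $(A,B)$ a *Haar pair* if $D_1,D_2$ are fixed and nonzero and $Q=Q_2Q_3$ is Haar distributed on the orthogonal or unitary group. This holds, for example, when $Q_2$ and $Q_3$ are independent Haar matrices. The hypotheses behind the two cases of [5, Theorem 3.6] are stated in its proof, and are as follows.

- **Case 1** (called "mean-zero entries" in [5]). Both $(A,B)$ and $(\Delta A,\Delta B)$ are Haar pairs.
- **Case 2** (called "unsigned entries" in [5]). The $2n^2$ entries of $A$ and $B$ are independent and uniform on $(0,a)$, and $(\Delta A,\Delta B)$ is a Haar pair.

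The residues may depend on the factors in any way. In particular, Case 1 covers the truncated SVD of a Haar pair whenever the residues are nonzero. In Case 2 the condition on the residues is a modelling assumption, here as in [5].

Put $\delta=\|\Delta A\|_F\|\Delta B\|_F$. The product of the relative truncation errors is

$$\rho=\frac{\delta}{\|A\|_F\|B\|_F}\quad\text{in Case 1},\qquad \rho=\frac{\delta}{n^2a^2/3}\quad\text{in Case 2}.$$

In Case 2 the norms of $A$ and $B$ are random. As in the derivation in [5], they are replaced by their root-mean-square value $na/\sqrt3$. By Jensen's inequality, $\rho\le\mathbb E[\delta/(\|A\|_F\|B\|_F)]$, so the bounds below also hold with this expectation in place of $\rho$.

### 2.3. Comparison with a chi-square variable

For $r>0$, we say that a random variable $Y\ge0$ satisfies $(\mathrm L_r)$ if

$$\mathbb E\,e^{-tY}\le(1+2t/r)^{-r/2}\qquad\text{for all }t\ge0. \tag{$\mathrm L_r$}$$

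The right side is the Laplace transform of $\chi_r^2/r$. The function $y\mapsto e^{-ty}$ is decreasing and convex, so conditional Jensen gives, for any $\sigma$-field $\mathcal F$:

$$S\text{ satisfies }(\mathrm L_r)\ \text{ and }\ Y\ge\mathbb E[S\mid\mathcal F]\quad\Longrightarrow\quad Y\text{ satisfies }(\mathrm L_r). \tag{2.1}$$

## 3. Analysis: the expected relative error

We first record what $(\mathrm L_r)$ implies, and then verify it in each model.

**Lemma 3.1.** *If $Y$ satisfies $(\mathrm L_r)$, then $Y>0$ almost surely and $\mathbb P(Y\le1-\eta)\le e^{-r\eta^2/4}$ for all $\eta\ge0$. Moreover,*

$$\mathbb E\,Y^{-1}\le\frac r{r-2}\quad(r>2),\qquad \mathbb E\,Y^{-2}\le\frac{r^2}{(r-2)(r-4)}\quad(r>4).$$

*Proof.* Letting $t\to\infty$ gives $\mathbb P(Y=0)=0$. By Markov's inequality and $\log(1+x)\ge x-x^2/2$,

$$\mathbb P(Y\le1-\eta)\le e^{t(1-\eta)}(1+2t/r)^{-r/2}\le e^{-t\eta+t^2/r}.$$

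Take $t=r\eta/2$. For the moments, use $y^{-m}=\int_0^\infty t^{m-1}e^{-ty}\,dt$ with $m=1,2$, and integrate $(\mathrm L_r)$ against $t^{m-1}\,dt$. ∎

**Lemma 3.2 (a random column).** *For a Haar pair $(A,B)$, the variable*

$$Y=\frac{n\|AB\|_F^2}{\|A\|_F^2\|B\|_F^2}$$

*has mean $1$ and satisfies $(\mathrm L_r)$ with $r=\max\{\tilde r(A),\tilde r(B)\}$.*

*Proof.* By the symmetry of (1.1), we may assume $r=\tilde r(A)$. Define probability vectors by $p_i=D_1(i,i)^2/\|A\|_F^2$ and $w_j=D_2(j,j)^2/\|B\|_F^2$, so that $\max_ip_i=1/r$.

Choose an index $J$ with law $w$, and a number $R$ distributed as the length of a standard Gaussian $n$-vector, with $Q,J,R$ independent. Every column of $Q$ is uniform on the sphere, so $\boldsymbol g=R\,Q^{(J)}$ is a standard Gaussian vector. Let $S=\sum_ip_i|g_i|^2$. Since $\mathbb ER^2=n$, (1.1) gives

$$\mathbb E[S\mid Q]=n\sum_{i,j}p_iw_j|Q_{ij}|^2=Y .$$

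Hence $\mathbb EY=\mathbb ES=1$. In the real case,

$$\mathbb E\,e^{-tS}=\prod_i(1+2tp_i)^{-1/2}\le\prod_i(1+2t/r)^{-rp_i/2}=(1+2t/r)^{-r/2},$$

where we used Bernoulli's inequality $(1+x)^\theta\le1+\theta x$ with $\theta=rp_i\in[0,1]$. In the complex case the factors of the first product are $(1+tp_i)^{-1}$, which are no larger. Now apply (2.1). ∎

**Lemma 3.3 (a random cycle).** *If the entries of $A$ and $B$ are independent and uniform on $(0,a)$, then*

$$Y=\frac{4\|AB\|_F}{n^2a^2}$$

*has $\mathbb EY^2=1+\frac7{9n}$ and satisfies $(\mathrm L_r)$ with $r=n^2$.*

*Proof.* Scale so that $a=1$. Each entry of $AB$ has mean $n/4$ and variance $n(\frac19-\frac1{16})$, which gives $\mathbb EY^2$.

The sum of the entries on cycle $s$ of $AB$ is

$$T_s=\sum_{i,k}A_{ik}B_{k,i+s}.$$

It uses each entry of $A$ and each entry of $B$ exactly once. It is therefore a sum of $n^2$ independent copies of $uv$, where $u,v$ are independent and uniform on $(0,1)$. Let $J$ be an independent, uniformly chosen cycle index, and put $S=4T_J/n^2$. By Cauchy–Schwarz,

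$$\|AB\|_F\ge\frac1n\sum_{i,j}(AB)_{ij}=\frac1n\sum_sT_s,\qquad\text{that is,}\qquad Y\ge\mathbb E[S\mid A,B].$$

It remains to check $(\mathrm L_{n^2})$ for $S$. For $x>0$ let $\psi=\mathbb Ee^{-xu}=(1-e^{-x})/x$. Convexity gives $\psi\le(1+e^{-x})/2=1-x\psi/2$, so $\psi\le(1+x/2)^{-1}$. Conditioning on $v$ and using Cauchy–Schwarz,

$$\mathbb E\,e^{-xuv}\le\int_0^1\frac{dv}{1+xv/2}\le\left(\int_0^1\frac{dv}{(1+xv/2)^2}\right)^{1/2}=(1+x/2)^{-1/2}.$$

Set $x=4t/n^2$, raise to the power $n^2$, and apply (2.1). ∎

We can now prove [5, Theorem 3.6], together with bounds on both factors of its remainder term.

**Theorem 3.4.** *Let $n\ge2$ and $0<\epsilon<1$. Put $G=\{Z\ge(1-\epsilon)\mathbb EZ\}$ and $C=(\mathbb E\,\mathcal E^2)^{1/2}$.*

*In Case 1, with $r=\max\{\tilde r(A),\tilde r(B)\}$,*

$$\mathbb E\left[\frac{\|\Delta A\,\Delta B\|_F}{\|AB\|_F}\right]\le\frac{\rho}{\sqrt{1-\epsilon}}+C\sqrt{\mathbb P(G^c)},$$

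*where $\mathbb P(G^c)\le e^{-r\epsilon^2/4}$ and, if $A$ is invertible, $C\le\delta/(\sqrt n\,\sigma_{\min}(A)\|B\|_F)$.*

*In Case 2,*

$$\mathbb E\left[\frac{\|\Delta A\,\Delta B\|_F}{\|AB\|_F}\right]\le\frac{4\rho}{3\sqrt{n(1-\epsilon)}}+C\sqrt{\mathbb P(G^c)},$$

*where $\mathbb P(G^c)\le2e^{-n^2\epsilon^2/64}$ and $C\le6\rho$.*

*Proof.* Lemma 3.2, applied to the residues, gives $\mathbb EX^2=\delta^2/n$. By Cauchy–Schwarz on each of $G$ and $G^c$,

$$\mathbb E\,\mathcal E=\mathbb E[\mathcal E\mathbf 1_G]+\mathbb E[\mathcal E\mathbf 1_{G^c}]\le\frac{\delta}{\sqrt{n(1-\epsilon)\,\mathbb EZ}}+C\sqrt{\mathbb P(G^c)}. \tag{3.1}$$

*Case 1.* Take $Y$ from Lemma 3.2. Then $n\,\mathbb EZ=\|A\|_F^2\|B\|_F^2$, which gives the first term. Since $G^c=\{Y<1-\epsilon\}$, Lemma 3.1 bounds $\mathbb P(G^c)$. The bound on $C$ follows from $Z\ge\sigma_{\min}(A)^2\|B\|_F^2$.

*Case 2.* Take $Y$ from Lemma 3.3. Then $\mathbb EZ\ge n^4a^4/16$, which gives the first term. If $\epsilon\ge2/n$, then on $G^c$

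$$Y^2<(1-\epsilon)\left(1+\tfrac7{9n}\right)\le1-\epsilon/2\le(1-\epsilon/4)^2,$$

and Lemma 3.1 gives $\mathbb P(G^c)\le e^{-n^2\epsilon^2/64}$. If $\epsilon<2/n$, the stated probability bound exceeds $1$.

Finally, $X\le\delta$ gives $C\le\frac43\rho\,(\mathbb EY^{-2})^{1/2}$, so it suffices to show $\mathbb EY^{-2}\le16$. For $n\ge3$, Lemma 3.1 gives $\mathbb EY^{-2}\le81/35$. For $n=2$, scale so that $a=1$ and let $P$ be the product of the eight entries of $A$ and $B$. The arithmetic–geometric mean inequality gives $Y\ge\frac12\sum_{i,k,j}A_{ik}B_{kj}\ge4P^{1/4}$. Thus $\mathbb EY^{-2}\le\mathbb EP^{-1/2}/16=2^8/16=16$. ∎

The same lemmas allow us to dispense with $\epsilon$, $G$ and $C$.

**Corollary 3.5.** *In Case 1, if $r=\max\{\tilde r(A),\tilde r(B)\}>2$, then*

$$\mathbb E\,\mathcal E\le\rho\,\sqrt{\frac r{r-2}} .$$

*In Case 2, if $n\ge3$, then*

$$\mathbb E\,\mathcal E\le\frac{4\rho}{3\sqrt n}\cdot\frac{n^2}{\sqrt{(n^2-2)(n^2-4)}} .$$

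*Proof.* By Cauchy–Schwarz, $\mathbb E\,\mathcal E\le(\delta/\sqrt n)(\mathbb EZ^{-1})^{1/2}$. The right side equals $\rho\,(\mathbb EY^{-1})^{1/2}$ in Case 1 and $\frac{4\rho}{3\sqrt n}(\mathbb EY^{-2})^{1/2}$ in Case 2. Apply Lemma 3.1. ∎

**Remark 3.6 (comparison with [5]).** The leading terms of Theorem 3.4 are those of [5], and so is the bound on $C$ in Case 1. In that case, [5, Corollary 3.3] gives

$$\mathbb P(G^c)\le\exp\left(-\frac{(n-2)\,\tilde r(B)^2\,\epsilon^2}{96\,n^2}\right).$$

Our bound is no larger, because $\tilde r(B)\le\min\{r,n\}$. In particular, the estimate $e^{-nc\epsilon^2}$ used in [5] holds with $c=r/(4n)$. When both stable ranks are of order $n$, concentration with a sharper Lipschitz constant gives an exponent of order $n^2\epsilon^2$. We do not recover that refinement, and the proof in [5] does not use it.

In Case 2, the constant in [5] involves the random quantity $1/\sigma_{\min}(A)$, and the probability bound is $\mathcal O(1/(n\epsilon^2))$. Here the constant is deterministic, and the probability bound is exponentially small in $n^2\epsilon^2$.

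## 4. Numerical values of the bounds

We evaluate the formulas at $n=700$, the size used for most entries in the tables of [5]. No simulation is involved. The first two rows below concern exact SVD truncations of a Haar pair in which both factors have the listed singular values, for $0\le i<n$.

| Model | $r$ | Bound from Corollary 3.5 |
|---|---|---|
| Case 1, $\sigma_i=e^{-i/10}$ (Type-1 in [5]) | $\approx5.52$ | $1.26\,\rho$ |
| Case 1, $\sigma_i=(n-i)/n$ (Type-3 in [5]) | $\approx233.8$ | $1.005\,\rho$ |
| Case 2 | $490000$ | $1.00001\cdot4\rho/(3\sqrt n)$ |

For Type-1 matrices, the constant $\delta/(\sqrt n\,\sigma_{\min}(A)\|B\|_F)$ exceeds $10^{29}\rho$. The corollary avoids this constant and remains informative despite the ill-conditioning.

## 5. Conclusion

In both random models of [5], the size of $AB$ is controlled by a chi-square comparison, obtained by averaging over columns in one model and over cycles in the other. This proves the expected error bound using only elementary inequalities. It also removes the additive remainder when $r>2$ in Case 1 and when $n\ge3$ in Case 2.

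## Appendix A. On the deterministic circulant bound

The Haar assumption on the residues cannot be replaced by the deterministic estimate of [5, Theorem 3.13], which fails as stated. That estimate is not used above or in the proof of [5, Theorem 3.6].

Write $A=\sum_jR_jD^j$, with $R_j$ circulant and $D=\operatorname{diag}(e^{2\pi\mathrm iq/n})_{q=0}^{n-1}$. Let $\lambda_i(R_j)$ be the eigenvalue of $R_j$ on Fourier mode $i$, and put

$$\mu_A=\frac{n}{\|\Delta A\|_F^2}\max_i\sum_{j\text{ discarded}}|\lambda_i(R_j)|^2,$$

with $\mu_B$ defined likewise. The estimate asserts that $X\le(\mu_A\mu_B)^{1/4}\,\delta/\sqrt n$.

Take $A=B=2I+\sum_{j=1}^{n-1}D^j$ and retain the largest component, $R_0=2I$. Then $\Delta A=\Delta B=\operatorname{diag}(n-1,-1,\dots,-1)$ and $\mu_A=\mu_B=1$. The asserted bound is $\sqrt n\,(n-1)$. However, $X=\sqrt{(n-1)^4+n-1}$, which is larger for every $n\ge3$. The proof in [5] uses $\|\boldsymbol x\circledast\boldsymbol y\|_2\le\|\boldsymbol x\|_2\|\boldsymbol y\|_2$ for circular convolution, and this inequality does not hold in general.
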